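# Memory requirements of risk-sensitive continuous-time Markov decision processes with signed costs and Borel spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much of the past a controller must remember under the finite-horizon exponential utility criterion for continuous-time Markov decision processes. The spaces are Borel, the costs have both signs, and the transition and cost rates need only be bounded over the actions at each state. The process may explode, after which no cost is incurred. We study nearly optimal policies for a given initial distribution. For a risk-seeking controller, deterministic Markov policies always suffice. For a risk-averse controller, deterministic policies that use the time, the state and *one bit* of memory suffice, provided that the accumulated positive cost is almost surely finite under every policy. The bit cannot be dropped, even when the criterion is bounded over all policies. Without the proviso, there is a two-action model with finite value in which every finite-memory policy has infinite criterion. The continuous-time counterexamples are necessarily explosive. The risk-averse results also hold for the infinite-horizon total cost in discrete time, when the value function has a positive Borel lower bound.

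**Keywords** Continuous-time Markov decision process · Risk-sensitive criterion · Signed costs · History-dependent policy · Finite memory · Explosion

## 1 Introduction

The exponential utility has a special place in the theory of Markov decision processes. Under a general utility, the controller has to keep track of the cost accumulated so far (Bäuerle and Rieder 2014). Under the exponential utility, that cost factors out of the criterion, and Markov policies are therefore expected to be as good as history-dependent ones. This principle goes back to Howard and Matheson (1972). In this paper we determine how far it is true for continuous-time Markov decision processes (CTMDPs) on a finite horizon.

The existing results fall into two groups. The first group imposes growth conditions. Ghosh and Saha (2014) treat bounded rates, and Wei (2016) treats unbounded transition rates with bounded costs. Costs unbounded on both sides and history-dependent policies are treated by Guo et al. (2019) for denumerable states, and for Borel states by Guo and Zhang (2019), which is our starting point. These two papers obtain optimal Markov policies under compactness-continuity conditions, two drift conditions, and a bound on the cost that is logarithmic in the Lyapunov function. Their conditions exclude explosion. The second group (Zhang 2017 for the infinite horizon; Guo and Zhang 2020) needs no growth conditions and allows explosion, but requires nonnegative costs. In discrete time, signed costs in finite transient models are treated by Su et al. (2025). In all of these works, Markov policies suffice.

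Memory is known to matter for some other objectives. Kiefer et al. (2019, 2026) study the probability of visiting a set infinitely often in denumerable discrete-time models. They show that Markov policies are insufficient, and the first of these papers shows that a step counter and one bit suffice. Mayr and Munday (2022) study the memory needed for threshold objectives on the total payoff. Those criteria are probabilities of events, whereas ours is the expectation of an unbounded multiplicative functional.

We study the case left open by the two groups above. Our model has the following features: (1) the spaces are Borel; (2) the costs have both signs; (3) the rates are bounded over the actions at each state, but grow arbitrarily with the state; (4) explosion is allowed; and (5) there are no compactness or continuity conditions. Optimal policies need not exist in this generality. We say that a class of policies *suffices* if, for the given initial distribution, it has the same value as the class of all randomized history-dependent policies.

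First, in the risk-averse case, deterministic policies with one bit of memory suffice whenever the accumulated positive cost is almost surely finite under every policy; see Theorem 4.1. No moment of that cost is assumed to be finite.

Second, in the risk-seeking case, deterministic Markov policies suffice with no further assumption; see Theorem 4.2. Thus the two signs of the risk parameter behave differently.

Third, Theorem 4.1 is sharp in two ways; see Theorem 5.1. Under its assumption, all Markov policies can have infinite criterion while the value is finite, and Markov policies can also fail when the criterion is bounded. Without its assumption, no finite number of bits need suffice. On a finite horizon these failures require explosion; see Remark 4.1.

Finally, the risk-averse results hold for the infinite-horizon total cost in discrete time, where there is no explosion, provided that the value function has a positive Borel lower bound; see Theorems 4.3 and 5.1.

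Our proof starts from a weighted version of the Markovian projection of Derman and Strauch (1966) and Feinberg et al. (2022). The projection controls the exponential of the running cost, but not its limit, because uniform integrability can fail. The new device is a bit that is cleared at a rate proportional to the positive cost. It restores the missing integrability, and it is cleared in this way only finitely often on each path. The idea of renewing a bit along nested regions comes from Kiefer et al. (2019), whose counterexample we also use in Example 5.2.

Section 2 states the control problems, and Section 3 gives the preliminaries. The sufficiency theorems are proved in Section 4, and the counterexamples are given in Section 5.

## 2 The optimal control problems

**Notation** We write $z^\pm:=\max\{\pm z,0\}$, $I_B$ for the indicator of $B$, and $\mathbb E[Y;B]:=\mathbb E[YI_B]$.

The model is
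$$\mathbb M:=\{S,A,(A(x),x\in S),c(x,a),q(dy|x,a)\}.$$
Here $S$ and $A$ are Borel spaces. The set $K:=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a Borel map. The cost rate $c$ is a real Borel function on $K$, and $q$ is a conservative Borel kernel of transition rates. Put $\tilde q(D|x,a):=q(D\setminus\{x\}|x,a)$ and $q(x,a):=\tilde q(S|x,a)$.

Fix a horizon $T>0$, a risk parameter $\delta\neq0$ and an initial distribution $\gamma$, and put $g:=\delta c$. Our only standing condition is that
$$q(x,a)+|g(x,a)|\le w(x)\quad\text{on }K\tag{2.1}$$
for some Borel function $w:S\to[1,\infty)$. By Novikov's separation theorem (Kechris 1995, Theorem 28.5), this just says that the left side is bounded in $a$ for each $x$.

The controlled process is constructed as in Guo and Zhang (2019). It has jump times $0=T_0<T_1<\cdots$ with limit $T_\infty$, and $x_t=X_i$ on $[T_i,T_{i+1})$. From $T_\infty$ on, it stays in a cost-free cemetery state, where we set $w=\infty$. A *policy* is a predictable kernel $\pi(da|\omega,t)$ concentrated on $A(x_{t-})$, and $\Pi$ is the set of all policies. We write $u(x_t,\pi_t):=\int u(x_t,a)\pi(da|\omega,t)$. Under the law $\mathbb P^\pi$ with initial distribution $\gamma$, jumps occur with intensity $\tilde q(dy|x_{t-},\pi_t)$.

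**Definition 2.1** A policy has *$m$ modes* if it has the form $\pi_t(da|x_{t-},b_{t-})$, where $\{b_t,t<T_\infty\}$ is a right-continuous, piecewise constant process with $m$ possible values such that

(i) $b_0$ is constant;

(ii) for $s<t$, $b_t$ is a Borel function of $(s,t,b_s,(x_r)_{s\le r\le t})$.

The policy is *Markov* if $m=1$, a *one-bit* policy if $m=2$, and a *finite-memory* policy if it has $m$ modes for some $m$. A policy is *deterministic* if its kernel consists of Dirac measures.

Define
$$C^\pm:=\int_0^{T\wedge T_\infty}c^\pm(x_t,\pi_t)\,dt,\qquad C:=C^+-C^-,\qquad W:=e^{\delta C},\qquad J(\pi):=\mathbb E^\pi W,$$
with $\infty-\infty:=\infty$. The controller minimizes $\delta^{-1}\ln J(\pi)$. Thus $J$ is minimized in the *risk-averse* case $\delta>0$, and maximized in the *risk-seeking* case $\delta<0$.

We also use the following notation:
$$\Gamma:=\{T_\infty\le T\},\qquad W_t:=e^{\int_0^tg(x_s,\pi_s)ds}\quad(t<T_\infty),$$
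$$Y_i:=W_{T_i\wedge T},\qquad Z_i:=(T_i\wedge T,\,x_{T_i\wedge T}).$$
Let $\mathcal G_i$ be the history up to $T_i\wedge T$. If $C^+$ or $C^-$ is finite, then $Y_i\to W$. The symbol $\mathbb E^\pi_{t,x}$ refers to the process started from $x$ at time $t$, with costs counted from $t$.

## 3 Preliminaries

Define the weighted occupation measure of $\pi$ on $[0,T]\times K$ by
$$\eta^\pi(dt,dx,da):=\mathbb E^\pi\big[W_t\,\pi(da|\omega,t);\,x_t\in dx\big]\,dt.$$
For Borel $u\ge0$, the compensation formula (Jacod 1975) gives
$$\mathbb E^\pi\sum_{i\ge1:\,T_i\le T}W_{T_i}\,u(T_i,X_{i-1},X_i)=\int\!\!\int_S u(t,x,y)\,\tilde q(dy|x,a)\,\eta^\pi(dt,dx,da).\tag{3.1}$$

**Lemma 3.1** *For every $\pi\in\Pi$, the following assertions hold.*

(a) *Almost surely on $\Gamma$, $w(X_i)\to\infty$.*

(b) *For $t\le T$ and $n\ge1$, we have $\mathbb E^\pi[W_t;w(x_t)\le n]\le e^{nT}J(\pi)$, and*
$$\mathbb E^\pi\sum_{i\ge1:\,T_i\le T}W_{T_i}I_{\{w(X_{i-1})\le n\}}\le nTe^{nT}J(\pi).$$

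*Proof* (a) The expected number of jumps in $[0,T]$ that start in $\{w\le n\}$ is at most $nT$.

(b) Condition on the history up to $t$, and suppose that $w(x_t)\le n$. The event that there is no jump in $(t,T]$ contributes $W_t\exp\int_t^T(g-q)\,ds\ge W_te^{-nT}$ to the conditional expectation of $W$. This gives the first bound, and Eq. 3.1 gives the second. □

The next lemma is a weighted version of Theorem 1 in Feinberg et al. (2022). Like theirs, its proof uses the minimal solution of a forward equation.

**Lemma 3.2** *If $J(\pi)<\infty$, then there is a Markov policy $\varphi$ such that $\eta^\varphi\le\eta^\pi$ and $\mathbb E^\varphi[W;\Gamma^c]\le\mathbb E^\pi[W;\Gamma^c]$.*

*Proof* Let $m_t(dx):=\mathbb E^\pi[W_t;x_t\in dx]$ on $S$. By Lemma 3.1(b), $dt\,m_t(dx)$ is $\sigma$-finite. Hence $\eta^\pi=dt\,m_t(dx)\varphi_t(da|x)$ for some Markov policy $\varphi$. Put
$$\kappa(s,x):=\int_A(g-q)(x,a)\varphi_s(da|x),\qquad e_\varphi(s,t,x):=e^{\int_s^t\kappa(r,x)dr}.$$

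Fix $t\le T$ and a Borel set $B\subset\{w\le n\}$, and let $\psi(s,x):=e_\varphi(s,t,x)I_B(x)$. By Lemma 3.1(a), the process $W_s\psi(s,x_s)$, taken to be zero from $T_\infty$ on, is absolutely continuous on $[0,t]$ apart from finitely many jumps. Add up its increments and take expectations. This gives
$$m_t(B)=\int_S\psi(0,x)\gamma(dx)+\int_{[0,t]\times K}(g-q-\kappa)\psi\,d\eta^\pi+\int_{[0,t]\times K}\int_S\psi(s,y)\tilde q(dy|x,a)\,d\eta^\pi.$$
The operation is legitimate because the last term comes from a nonnegative sum, and all other terms are integrable by Lemma 3.1(b). The middle integral vanishes by the definition of $\kappa$. Therefore
$$m_t(B)=\int_Be_\varphi(0,t,x)\gamma(dx)+\int_0^t\!ds\int_Sm_s(dx)\int_Be_\varphi(s,t,y)\,\tilde q(dy|x,\varphi_s).\tag{3.2}$$
By monotone convergence, Eq. 3.2 holds for every Borel set $B$.

Now let $m^j_t(B):=\mathbb E^\varphi[W_t;\,x_t\in B,\ T_j\le t<T_{j+1}]$. Then $m^0$ is the first term on the right of Eq. 3.2, and $m^{j+1}$ is the second term with $m^j$ in place of $m$. Induction on the partial sums gives $\sum_jm^j_t\le m_t$ for every $t\le T$. This proves the first claim, and $t=T$ gives the second. □

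We next pass from randomized to deterministic actions. Call a Borel function $h:[0,T]\times S\to[0,\infty]$ *regular* if $h(T,\cdot)=1$ and $h(\cdot,x)$ is finite and absolutely continuous on $[t,T]$ whenever $h(t,x)<\infty$. Where $h(t,x)<\infty$, put
$$\mathcal L^ah(t,x):=(g-q)(x,a)h(t,x)+\int_Sh(t,y)\tilde q(dy|x,a).$$
Relations involving the time derivative $h'$ are understood for each $x$ and almost every $t$ with $h(t,x)<\infty$.

**Lemma 3.3** *Let $\varphi$ be a Markov policy, and let $r:[0,T]\times K\to[0,\infty]$ be Borel.*

(a) *The function $h(t,x):=\mathbb E^\varphi_{t,x}\big[W+\int_t^{T\wedge T_\infty}W_sr(s,x_s,\varphi_s)ds\big]$ is regular, and*
$$h'(t,x)+\int_A\big[r(t,x,a)+\mathcal L^ah(t,x)\big]\varphi_t(da|x)=0.$$

(b) *If $\int h(0,x)\gamma(dx)<\infty$ for this $h$, then there is a deterministic Markov policy $f$ under which*
$$Y_ih(Z_i)+\int_0^{T_i\wedge T}W_s\,r(s,x_s,f(s,x_s))\,ds$$
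*is a supermartingale.*

(c) *Suppose that $g$ is bounded above, and that $h$ is any bounded regular function with $h'+\int_A\mathcal L^ah\,\varphi_t(da|x)\ge0$. Then there is a deterministic Markov policy under which $Y_ih(Z_i)$ is a submartingale.*

*Proof* (a) Conditioning on the first jump gives
$$h(t,x)=e_\varphi(t,T,x)+\int_t^Te_\varphi(t,s,x)\Big[r(s,x,\varphi_s)+\int_Sh(s,y)\tilde q(dy|x,\varphi_s)\Big]ds.\tag{3.3}$$
The factor $e_\varphi$ lies between $e^{-Tw(x)}$ and $e^{Tw(x)}$. So if $h(t,x)<\infty$, the bracket is integrable on $[t,T]$, and (a) follows by differentiation.

(b) Where $h(t,x)<\infty$, the function $H(a):=r(t,x,a)+\mathcal L^ah(t,x)$ is bounded below. Hence the set $\{a\in A(x):H(a)\le\int H\,d\varphi_t(\cdot|x)\}$ has positive $\varphi_t(\cdot|x)$-measure. Where $h(t,x)=\infty$, use the set $A(x)$ instead.

A Borel set whose sections have positive measure under a Borel kernel contains the graph of a Borel map (Blackwell and Ryll-Nardzewski 1963). We thus obtain $f$ with $h'+r+\mathcal L^fh\le0$. Multiplying by $e_f$ and integrating gives Eq. 3.3 with $f$ in place of $\varphi$ and "$\ge$" in place of "$=$". This inequality is trivial where $h=\infty$, and it is exactly the supermartingale inequality.

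(c) Take $r=0$ and reverse the inequalities in the proof of (b). □

For the rest of this section, let $\delta>0$.

**Assumption 3.1** $\mathbb P^\pi(C^+<\infty)=1$ for every $\pi\in\Pi$.

**Remark 3.1** Assumption 3.1 holds for every non-explosive model. It also holds if
$$c^+(x,a)+\int_S V(y)q(dy|x,a)\le\rho_0 V(x)\quad\text{on }K$$
for a Borel function $V:S\to[0,\infty)$ and a constant $\rho_0\ge0$. Indeed, $e^{-\rho_0 t}V(x_t)+\int_0^te^{-\rho_0 s}c^+ds$ is then a supermartingale along the times $T_i\wedge T$, so $\mathbb E^\pi_{0,x}C^+\le e^{\rho_0 T}V(x)$.

Let $v(t,x):=\inf_{\pi}\mathbb E^\pi_{t,x}W$ and $J_*:=\inf_\pi J(\pi)$. As in Lemma 3.1(b), $v\ge e^{-Tw}$.

Observed at its jumps, the CTMDP is a discrete-time Borel model whose nonrandomized strategies are our policies (Yushkevich 1980; Zhang 2017, Section 4). Moreover, $W$ is a nonnegative Borel function of the trajectory of that model. For such criteria the following selection theorem is known (Feinberg 1982, 1996).

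**(S)** *The function $v$ is universally measurable. For each probability measure $\mu$ on $[0,T]\times S$ and each $\varepsilon>0$, there is a family of policies $\pi^{t,x}$, Borel in $(t,x)$, such that $\mathbb E^{\pi^{t,x}}_{t,x}W\le v(t,x)+\varepsilon$ for $\mu$-almost all $(t,x)$.*

Applying (S) on each set $\{n\le w<n+1\}$, we may replace $v+\varepsilon$ by $(1+\varepsilon)v$. Since the continuation of a policy is again a policy,
$$Y_iv(Z_i)\le\mathbb E^\pi[W|\mathcal G_i].\tag{3.4}$$
Together with (S), this gives $J_*=\int v(0,x)\gamma(dx)$. Following any policy $\pi$ up to the first jump and then using (S) gives $v(t,x)\le\mathbb E^\pi_{t,x}[Y_1v(Z_1)]$. Hence $Y_iv(Z_i)$ is a nonnegative, possibly non-integrable, submartingale under every policy.

The next lemma provides a nearly optimal policy that is equalizing in the sense of Dubins and Savage (1965).

**Lemma 3.4** *Suppose that $\delta>0$, Assumption 3.1 holds, and $J_*<\infty$. For every $\varepsilon>0$ there is $\pi\in\Pi$ such that $J(\pi)\le(1+\varepsilon)J_*$ and $Y_i(1-v(Z_i))^+\to0$ almost surely under $\mathbb P^\pi$.*

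*Proof* Choose $\varepsilon_j>0$ with $\prod_j(1+\varepsilon_j)\le1+\varepsilon$. We define policies $\pi^j$, integers $i_j$ and numbers $a_j$ recursively, starting from $i_0:=0$ and $a_0:=J_*$.

Let $\pi^j$ follow $\pi^{j-1}$ up to jump $i_{j-1}$; this is vacuous for $j=1$. From then on, let it use a family from (S) that is optimal within the factor $1+\varepsilon_j$ for the law of $Z_{i_{j-1}}$. Then $J(\pi^j)\le(1+\varepsilon_j)a_{j-1}<\infty$. Under $\pi^j$, both $Y_i$ and $\mathbb E^{\pi^j}[W|\mathcal G_i]$ converge to $W$ almost surely. So we can choose $i_j>i_{j-1}$ such that $M_j:=\mathbb E^{\pi^j}[W|\mathcal G_{i_j}]$ satisfies
$$\mathbb P^{\pi^j}(Y_{i_j}-M_j>2^{-j})\le2^{-j}.$$
Put $a_j:=\mathbb E^{\pi^j}[Y_{i_j}v(Z_{i_j})]$. By Eq. 3.4 and induction, $a_j\le J(\pi^j)\le(1+\varepsilon)J_*$.

Let $\pi$ agree with $\pi^j$ up to jump $i_j$, for every $j$. Under $\pi$, the submartingale $Y_iv(Z_i)$ has expectations at most $(1+\varepsilon)J_*$. It therefore converges almost surely to some $U$ with $\mathbb E^\pi U\le(1+\varepsilon)J_*$.

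The nonnegative variables $M_j-Y_{i_j}v(Z_{i_j})$ have expectations
$$J(\pi^j)-a_j\le a_{j-1}-a_j+\varepsilon_j(1+\varepsilon)J_*.$$
These are summable, so the variables tend to zero almost surely. The Borel–Cantelli lemma now gives $W=\lim_jY_{i_j}\le\lim_jM_j=U$. Both assertions follow. □

## 4 The existence of nearly optimal one-bit and Markov policies

**Theorem 4.1** *Suppose that $\delta>0$ and Assumption 3.1 holds. For every $\varepsilon>0$ there is a deterministic one-bit policy $\sigma$, depending on $\gamma$, such that $J(\sigma)\le J_*+\varepsilon$.*

*Proof* We may assume that $J_*<\infty$. By Lemma 3.4, it is enough to take a policy $\pi$ as in that lemma and to find $\sigma$ with $J(\sigma)\le J(\pi)+\varepsilon$.

Since $v$ is universally measurable, there is a Borel function $\rho$ with $(1-v)^+\le\rho\le1$ that equals $(1-v)^+$ almost everywhere for the $\mathbb P^\pi$-law of each $Z_i$. Thus
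$$v\ge1-\rho\ \text{ everywhere},\qquad Y_i\rho(Z_i)\to0\quad\mathbb P^\pi\text{-a.s.}\tag{4.1}$$

*Step 1: the bit.* Let $1=n_1<n_2<\cdots$ be integers, to be chosen in Step 3. Call $\ell(x):=\min\{k:w(x)\le n_k\}$ the *level* of $x$. Define a model $\hat{\mathbb M}$ on $S\times\{0,1\}$ in which the costs and the jumps of $x$ are as in $\mathbb M$. The bit starts at $0$ and changes as follows.

- A jump of $x$ to a higher level sets it to $1$.
- A jump of $x$ to a lower level sets it to $0$.
- While it equals $1$, an *alarm* sets it to $0$ at rate $g^+(x,a)$.

This model satisfies Eq. 2.1 with $2w$ in place of $w$.

The alarms can be drawn in advance. Let $\xi$ be a Poisson random subset of $(0,\infty)^2$ with unit intensity. Given a policy $\hat\pi$ of $\hat{\mathbb M}$, clear the bit at time $t$ whenever $\xi$ has a point $(t,z)$ with $z\le g^+(x_{t-},\hat\pi_t)$. During a sojourn at $x$ within $[0,T]$, only the finitely many points with $z\le w(x)$ matter. So for fixed $\xi$ the bit is a function of the past of $x$, and $\hat\pi$ becomes a policy $\hat\pi^\xi\in\Pi$. Averaging over $\xi$ gives a process with the jump intensities of $\hat{\mathbb M}$ under $\hat\pi$, and hence with its law. This has three consequences.

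(i) Assumption 3.1 holds for $\hat{\mathbb M}$.

(ii) $\mathbb E^{\hat\pi}_{t,(x,b)}W\ge v(t,x)$ for all $\hat\pi,t,x,b$.

(iii) If $f$ is a deterministic Markov policy of $\hat{\mathbb M}$, then $f^\xi$ is a deterministic one-bit policy of $\mathbb M$, and $J(f^\xi)\le J(f)$ for some $\xi$.

In Steps 2 and 3, $T_i$ and $X_i$ still refer to the jumps of $x$.

*Step 2: crossings.* For $k\ge2$, call a jump from $(x,b)$ to $y$ a *$k$-crossing* if $\ell(y)>k$ and one of the following holds: $\ell(x)<k$; or $\ell(x)=k$ and $b=1$. Put
$$N_k:=\sum W_t,\qquad D_k:=\sum W_t\,\rho(t,x_t),$$
where both sums run over the times $t\le T$ of the $k$-crossings. We claim that, under every policy of $\hat{\mathbb M}$ and almost surely on $\Gamma$,
$$\text{for all large }k\text{ there is a }k\text{-crossing at a time }\tau_k,\quad\text{and }\tau_k\to T_\infty.\tag{4.2}$$

The number of alarms in $[0,T]$ is finite almost surely, because its compensator is at most $\delta C^+<\infty$. Take $k$ larger than $\ell(X_0)$ and than all levels visited up to the last alarm. By Lemma 3.1(a), there is a last $i$ with $\ell(X_i)<k$, and a first $j>i$ with $\ell(X_j)>k$. If $j=i+1$, then jump $j$ is a $k$-crossing. Otherwise jump $i+1$ sets the bit to $1$, and nothing clears it before jump $j$, which is again a $k$-crossing. Since the level after this jump exceeds $k$, we have $\tau_k\to T_\infty$. This proves Eq. 4.2.

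In particular, $W_{\tau_k}\to W$ on $\Gamma$, and so
$$\liminf_kN_k\ge WI_\Gamma\quad\text{a.s. under every policy of }\hat{\mathbb M}.\tag{4.3}$$

*Step 3: the choice of levels.* Regard $\pi$ as a policy of $\hat{\mathbb M}$ that ignores the bit. We show that, given $n_{k-1}$, we can choose $n_k$ so that
$$\mathbb E^\pi N_k\le\mathbb E^\pi[W;\Gamma]+2^{-k},\qquad\mathbb E^\pi D_k\le2^{-k}.\tag{4.4}$$

Call $i\ge1$ an *exit* if $T_i\le T$ and $w(X_{i-1})\le n_{k-1}<w(X_i)$. Let $j(i)$ be the first $j\ge i$ with $T_j\le T$ and $w(X_j)\notin(n_{k-1},n_k]$. Call the exit *successful* if $j(i)$ exists and $w(X_{j(i)})>n_k$.

Every $k$-crossing is jump $j(i)$ for a successful exit $i$ with no alarm in $(T_i,T_{j(i)})$. Under $\pi$, the path of $x$ is independent of $\xi$. Given that path, the probability of no such alarm is $\exp(-\int_{T_i}^{T_{j(i)}}g^+dt)$. Hence
$$\mathbb E^\pi N_k\le\mathbb E^\pi\sum_{i\text{ successful}}U_i,\qquad\mathbb E^\pi D_k\le\mathbb E^\pi\sum_{i\text{ successful}}U_i\,\rho(Z_{j(i)}),\tag{4.5}$$
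where
$$U_i:=Y_{j(i)}\exp\Big(-\int_{T_i}^{T_{j(i)}}g^+(x_t,\pi_t)\,dt\Big)\le\min\{Y_i,\,Y_{j(i)}\}.$$

The bound $U_i\le Y_i$ is the purpose of the alarm. It shows that both sums in Eq. 4.5 are dominated by the sum of $Y_i$ over all exits. This sum does not depend on $n_k$, and it is integrable by Lemma 3.1(b).

Now let $n_k\to\infty$ along a fixed path. Off $\Gamma$, eventually no exit is successful. On $\Gamma$ there are finitely many exits. Each exit except the last is followed by a return to $\{w\le n_{k-1}\}$, so it is eventually unsuccessful. For the last exit, if there is one, $j(i)\to\infty$. Using $U_i\le Y_{j(i)}$ and Eq. 4.1, we see that the first sum in Eq. 4.5 has upper limit at most $WI_\Gamma$, and that the second tends to $0$. The reverse Fatou lemma gives Eq. 4.4 for large $n_k$. The bounds in Eq. 4.5 do not involve later levels, so the $n_k$ can be fixed recursively.

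*Step 4: projection.* Apply Lemma 3.2 to $\pi$ in $\hat{\mathbb M}$, and let $\varphi$ be the resulting Markov policy. By Eq. 3.1,
$$\mathbb E^\varphi N_k\le\mathbb E^\pi N_k,\qquad\mathbb E^\varphi D_k\le\mathbb E^\pi D_k.$$
Equations 4.3 and 4.4 and Fatou's lemma give $\mathbb E^\varphi[W;\Gamma]\le\mathbb E^\pi[W;\Gamma]$. Lemma 3.2 gives the same inequality on $\Gamma^c$. Therefore
$$J(\varphi)\le J(\pi),\qquad\mathbb E^\varphi\sum_{k\ge2}D_k\le1.\tag{4.6}$$

*Step 5: deterministic actions.* Put
$$r(t,(x,b),a):=\varepsilon\sum_{k\ge2}\int_SI_{\{(x,b)\to y\text{ is a }k\text{-crossing}\}}\,\rho(t,y)\,\tilde q(dy|x,a).$$
By Eq. 3.1, $\int r\,d\eta^{\hat\pi}=\varepsilon\,\mathbb E^{\hat\pi}\sum_kD_k$ for every $\hat\pi$. Let $h$ be given by Lemma 3.3(a) for $\hat{\mathbb M}$, $\varphi$ and $r$. By Eq. 4.6, $\int h(0,x,0)\gamma(dx)\le J(\pi)+\varepsilon$. By (ii) and Eq. 4.1, $h\ge1-\rho$.

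Take $f$ from Lemma 3.3(b). The supermartingale property shows that $\sum_kD_k<\infty$ almost surely under $f$. It also shows that $W_th(t,x_t,b_t)$, taken along the jump times of $\hat{\mathbb M}$ stopped at $T$, converges to a variable $U$ with $\mathbb E^fU\le J(\pi)+\varepsilon$.

Off $\Gamma$ we have $U=W$, because $h(T,\cdot)=1$. On $\Gamma$, Eq. 4.2 gives
$$U=\lim_kW_{\tau_k}h(\tau_k,x_{\tau_k},b_{\tau_k})\ge\lim_k\,(W_{\tau_k}-D_k)=W.$$
Hence $J(f)\le J(\pi)+\varepsilon$, and (iii) completes the proof. □

**Remark 4.1** If $\mathbb P^\pi(\Gamma)=0$ for every $\pi$, then Lemma 3.2 and Lemma 3.3(a,b) with $r=0$ already show that deterministic Markov policies suffice for $\delta>0$. This is why no bit appears under the conditions of Guo and Zhang (2019).

We turn to the risk-seeking case, where Assumption 3.1 is not needed.

**Theorem 4.2** *If $\delta<0$, then the supremum of $J$ over the deterministic Markov policies equals its supremum over $\Pi$.*

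*Proof* Replace $g$ by $g^+I_{\{w\le n\}}-g^-$. Under every policy, the resulting payoffs increase to $W$ as $n\to\infty$. By monotone convergence, it is enough to treat each truncated model. So assume that $g\le n$ everywhere and $g\le0$ on $\{w>n\}$, and fix $\pi\in\Pi$.

For $n'>n$, let $\tau$ be the first time at which $w(x_t)>n'$. Add to the state a bit that equals $0$ before $\tau$ and $1$ from $\tau$ on. The states $(x,0)$ are included only for $w(x)\le n'$. In this model use the rate $\hat g:=g$ when $b=0$ and $\hat g:=-g^-$ when $b=1$, and denote its quantities by hats. By Lemma 3.1(a), almost surely $\hat W=W$ for all large $n'$. Since both are at most $e^{nT}$, we have $\hat J(\pi)\to J(\pi)$. It therefore suffices to fix $n'$ and find a deterministic Markov policy $f$ of the original model with $J(f)\ge\hat J(\pi)$.

Put $p(t,0):=e^{n(T-t)}$ and $p(t,1):=1$. The process $\hat W_tp(t,b_t)$ is nonincreasing. It decreases at rate $\hat W_tp(t,b_t)(nI_{\{b_t=0\}}-\hat g)$, and it drops by $\hat W_\tau(p(\tau,0)-1)$ when the bit changes. Its final value is $\hat W$, since $p(T,\cdot)=1$ and since $\tau<T_\infty$ on $\Gamma$. By Eq. 3.1, there is thus a Borel function $r\ge0$ such that
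$$\hat J(\hat\pi)=\mathbb E\,p(0,b_0)-\int r\,d\hat\eta^{\hat\pi}\quad\text{for every policy }\hat\pi.$$
Lemma 3.2 now gives a Markov policy $\varphi$ of the extended model with $\hat J(\varphi)\ge\hat J(\pi)$.

It remains to remove the bit. Let
$$u(t,x,b):=\mathbb E^\varphi_{t,(x,b)}\hat W,\qquad h(t,x):=\max_bu(t,x,b),$$
and let $\beta(t,x)$ be the smallest maximizing bit. Then $h$ is bounded and regular. Since $u(\cdot,\cdot,1)\le1$, we have $h\le1$ on $\{w>n'\}$. For almost every $t$, the derivative $h'(t,x)$ equals $u'(t,x,b)$ with $b=\beta(t,x)$. Using Lemma 3.3(a) for $u$, together with $\hat g\le g$ and $0\le u\le h$, we obtain
$$h'(t,x)+\int_A\mathcal L^ah(t,x)\,\varphi_t(da|x,\beta(t,x))\ge0.$$

By Lemma 3.3(c), $Y_ih(Z_i)$ is a bounded submartingale under some deterministic Markov policy $f$. Its limit equals $W$ off $\Gamma$. On $\Gamma$ its limit is at most $W$, because $h(Z_i)\le1$ for large $i$. Hence
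$$J(f)\ge\int h(0,x)\gamma(dx)\ge\hat J(\varphi)\ge\hat J(\pi).\qquad\square$$

Finally, consider a discrete-time Borel model with an infinite horizon, and put $C^\pm:=\sum_{i\ge0}c^\pm(x_i,a_i)$. Define $W$, $J$, $J_*$ and $v(x)$ as before. A policy has $m$ modes if it draws $a_i$ from $\pi_i(\cdot|x_i,b_i)$, where $b_0$ is constant and $b_{i+1}=F_i(b_i,x_i,x_{i+1})$ takes $m$ possible values.

**Theorem 4.3** *In the discrete-time model, suppose that $\delta>0$ and Assumption 3.1 holds. Suppose also that $|g(x,a)|\le w(x)$ and $v(x)\ge1/w(x)$ for a Borel function $w:S\to[1,\infty)$. Then for every $\varepsilon>0$ there is a deterministic one-bit policy $\sigma$, depending on $\gamma$, with $J(\sigma)\le J_*+\varepsilon$.*

*Proof* Include the time $i$ in the state, and replace $w(x)$ by $w(x)+i$. Then $w\to\infty$ on every path. We follow the proof of Theorem 4.1, with steps in place of jumps, with $\Gamma$ the whole sample space, and with $Y_i:=\exp\sum_{l<i}g(x_l,a_l)$. Statement (S), Eq. 3.4 and Lemma 3.4 hold as before. There are four changes.

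*Integrability.* By Eq. 3.4, $\mathbb E^\pi[Y_i;w(x_i)\le n]\le nJ(\pi)$, and this expectation vanishes for $i\ge n$. On the same event, $Y_{i+1}\le e^nY_i$. So the sum in Lemma 3.1(b) has expectation at most $n^2e^nJ(\pi)$.

*Alarms.* After $a_i$ is chosen and before the transition, an alarm clears the bit with probability $1-e^{-g^+(x_i,a_i)}$. Crossings are defined using the resulting bit, and are weighted by $Y_{i+1}$. Now $\xi$ is a sequence of independent uniform variables, one for each step. There are finitely many alarms by the conditional Borel–Cantelli lemma. Given the states and actions under $\pi$, the probability of no alarm at steps $i,\dots,j-1$ is $\exp(-\sum_{l=i}^{j-1}g^+(x_l,a_l))$. Steps 1–3 therefore apply.

*Projection.* Let $\varphi_i(da|x,b)$ disintegrate the measure $\mathbb E^\pi[Y_i;(x_i,b_i,a_i)\in\cdot\,]$, whose $(x,b)$-marginal is $\sigma$-finite. By induction on $i$, the policy $\varphi$ generates the same measures. It thus has the same expectations of $N_k$ and $D_k$, and Eq. 4.6 follows.

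*Selection.* For an extended state $z$, let $h(z):=\mathbb E^\varphi_z[W+\varepsilon\sum_kD_k]$. Then $h(z)=\int H(z,a)\varphi(da|z)$, where $H(z,a)$ is the same expectation with first action $a$. As in Lemma 3.3(b), choose a Borel map $f$ with $H(z,f(z))\le h(z)$. This gives the supermartingale of Step 5, and the rest of that step is unchanged. □

## 5 Examples

We first construct three discrete-time examples, and then transfer them to a finite horizon in continuous time.

A *staged model* has stages $i=1,2,\dots$. At stage $i$ it has a finite state set $S_i$, finite action sets, a cost $c(y)$ that depends only on the state, and transition probabilities $p_i(\cdot|y,a)$ on $S_{i+1}$. Stage 1 consists of a single state with zero cost. A process that is *out* moves through cost-free states forever.

**Example 5.1** (Markov policies have infinite criterion) There are rounds $k=1,2,\dots$, each with three stages.

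1. With probability $8^{-k}$, a shock of cost $4^k$ occurs.
2. The process enters a single decision state, where the controller either stays or tries to quit. A try succeeds with probability $1/2$.
3. After a successful try, the cost $-4^k/2$ is incurred and the process is out. Otherwise there is no cost, and the next round begins.

Every policy has $\mathbb EC^+\le1$. Consider the deterministic one-bit policy that tries to quit exactly in the rounds without a shock. It quits almost surely, and it has $C\le0$ because $\sum_{j<k}4^j\le4^k/2$. So its criterion is at most $1$ for all $\delta>0$.

Now let a Markov policy try to quit with probability $p_k$ in round $k$. If $\sum_kp_k<\infty$, then it never quits with probability $\alpha:=\prod_k(1-p_k/2)>0$, and
$$J\ge\alpha\,8^{-k}e^{\delta4^k}\quad\text{for every }k.$$
Otherwise $p_k\ge2^{-k}$ for infinitely many $k$. Round $k$ is reached with probability at least $2^{1-k}$. For such $k$, the event of a shock followed by quitting in round $k$ gives
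$$J\ge32^{-k}e^{\delta4^k/2}.$$
In both cases, $J=\infty$ for every $\delta>0$.

**Example 5.2** (Markov policies fail although the criterion is bounded) Kiefer et al. (2019, Theorem 3) construct a denumerable, finitely branching Markov decision process $(s_i)_{i\ge1}$ with a fixed initial state and a set $F$ of states with the following property. The probability of visiting $F$ infinitely often has supremum $1$ over all strategies, but equals $0$ under every randomized Markov strategy.

Let $\delta=1$ and $\varepsilon\in(0,1)$. Run this process, and insert an extra stage after each step $i$. If $s_i\in F$, a fair coin is tossed at that stage. Heads costs $\ln2$, and the process continues. Tails costs $\ln(\varepsilon2^{-i})$, and the process is out. There are no other costs, so $C^+$ and $C^-$ are almost surely finite under every policy.

A policy, restricted to the histories without tails, is a strategy for $(s_i)$. Every strategy arises in this way, and Markov policies give Markov strategies. Let $P$ be the law of $(s_i)$ under that strategy. Each head halves the probability of a path and doubles its payoff. Therefore
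$$J=P(F\text{ is visited finitely often})+\frac\varepsilon2\sum_{i\ge1}2^{-i}P(s_i\in F).$$
So every policy has $J\le1+\varepsilon$, every Markov policy has $J\ge1$, and $J_*\le\varepsilon$.

**Example 5.3** (Finite-memory policies have infinite criterion) In round $k$, a fair coin is tossed in each of $k$ stages, and each head costs $k!$. The state shows only the current toss. The controller may then try to quit as in Example 5.1, and quitting now costs $-k!\,(k/2+1)$. Always $C^-<\infty$. Almost surely, $C=\infty$ if the controller never quits.

The rounds before $k$ cost at most $\sum_{j<k}j\cdot j!=k!-1$. Consider the policy that tries to quit exactly when the current round $k$ has at most $k/2$ heads. It quits almost surely and has $C\le0$, so its criterion is at most $1$ for all $\delta>0$.

Suppose that a policy with $m$ modes has $J<\infty$ for some $\delta>0$. We derive a contradiction by a pumping argument; the limits of finite memory in judging coins go back to Hellman and Cover (1970).

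Draw all tosses in advance. As long as the process is not out, the mode is a function of the tosses so far. The probability $p_k$ of trying to quit in round $k$ depends only on the mode at that decision. Consider a string of tosses for rounds $1,\dots,k$ that has at least $k/2+2$ heads in round $k$. Quitting after it gives $C\ge k!$, so
$$J\ge2^{-k(k+1)/2-k}\,p_k\,e^{\delta k!}.$$
Hence, for all large $k$,
$$p_k\le2^{-k}\quad\text{after every such string}.\tag{5.1}$$

Divide the tosses of round $k$ into $\lfloor k/2m\rfloor$ blocks of length $2m$ and a remainder. After a toss, the pair (mode, state) has at most $2m$ possible values. A block has $2m+1$ possible numbers of heads. So, given the pair before a block, there are two words with different numbers of heads that lead to the same pair after it. Fix two such words, and call the block *replaceable* if it shows the one with fewer heads.

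Given the earlier tosses, a block is replaceable with probability $4^{-m}$. Thus the number $R_k$ of replaceable blocks is binomial with parameters $\lfloor k/2m\rfloor$ and $4^{-m}$. Exchange each replaceable block for its partner word. This changes no pair at the end of a block, so it does not change $p_k$. It increases the number $H_k$ of heads in round $k$ by at least $R_k$. By Eq. 5.1, for large $k$,
$$\mathbb Ep_k\le2^{-k}+\mathbb P(H_k+R_k<k/2+2).$$
The last probability is exponentially small in $k$, by Hoeffding's inequality applied to $H_k$ and to $R_k$. So $\sum_kp_k<\infty$ almost surely, and the policy never quits with probability $\mathbb E\prod_k(1-p_k/2)>0$. This gives $J=\infty$, a contradiction.

In the next lemma, $J^d$ denotes the criterion of the staged model.

**Lemma 5.1** *Let a staged model, $T>0$ and $\varepsilon\in(0,1)$ be given. There is a CTMDP with denumerable states and the same action sets that has the following properties.*

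(a) *The law of the sequence $\theta$ of jump times does not depend on the policy. Given $\theta$, a policy $\pi$ acts as a policy $\pi^\theta$ of the staged model, which has $m$ modes if $\pi$ has. Every staged policy based on the state history can be implemented in this way for all $\theta$, with no additional modes.*

(b) *There are a function $\mathcal E\ge0$ of $\theta$ and finite constants $R(\delta)$ such that, for all $\delta>0$ and $\pi\in\Pi$, we have $\mathbb Ee^{\delta\mathcal E}<\infty$ and*
$$\mathbb E\big[e^{-\delta\mathcal E}J^d(\pi^\theta);\Gamma\big]\le J(\pi)\le\mathbb E\big[e^{\delta\mathcal E}J^d(\pi^\theta);\Gamma\big]+R(\delta).\tag{5.2}$$
*On $\Gamma$, $C^+$ and $C^-$ differ from their staged counterparts by at most $\mathcal E$.*

(c) *$\mathbb P(\Gamma)\ge1-\varepsilon$, $\mathbb Ee^{\mathcal E}\le1+\varepsilon$ and $R(1)\le\varepsilon$.*

*Proof* Use the states $(i,y,j)$ with $y\in S_i$ and $1\le j\le d_i$. Such a state has cost rate $\lambda_ic(y)$ and total jump rate $\lambda_id_i$. If $j<d_i$, the jump leads to $(i,y,j+1)$. If $j=d_i$, it leads to $(i+1,y',1)$ with probability $p_i(y'|y,a)$.

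The total jump rates depend only on $i$. Hence stage $i$ lasts $G_i/\lambda_i$, where the $G_i$ are independent gamma variables with shape $d_i$ and mean $1$. Given $\theta$, the transition from $y_i$ to $y_{i+1}$ is governed by the action distribution at the end of stage $i$. For a policy with $m$ modes, take as staged mode the mode at the start of stage $i$. Then (a) follows from Definition 2.1.

Put $M_i:=\max_{S_i}|c|$ and $B_i:=M_1+\dots+M_i$. Take $d_1=1$, and take $\lambda_1\ge1/T$ with $e^{-\lambda_1T}\le\varepsilon/2$. For $i\ge2$, take $d_i$ and $\lambda_i$ so large that
$$\mathbb Ee^{iM_i|G_i-1|}\le(1+\varepsilon)^{2^{-i}},\qquad\sqrt{\lambda_1/\lambda_i}\;e^{iB_i}\le\varepsilon2^{-i-1}.$$
Define
$$\mathcal E:=\sum_{i\ge2}M_i\,\big|\min\{G_i,\lambda_iT\}-1\big|.$$
The terms are independent, each is bounded, and the $i$-th is at most $M_i|G_i-1|$. So $\mathcal E$ has all exponential moments, and $\mathbb Ee^{2\mathcal E}\le1+\varepsilon$.

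On $\Gamma$ we have $G_i\le\lambda_iT$ and $C^\pm=\sum_ic^\pm(y_i)G_i$. Hence $C^+$, $C^-$ and $C$ are within $\mathcal E$ of their staged counterparts.

Off $\Gamma$, some stage $i$ is in progress at time $T$. For $i=1$, this has probability $e^{-\lambda_1T}$, and $C=0$. For $i\ge2$, it has probability at most $\lambda_1/\lambda_i$, because the starting time of stage $i$ has a density bounded by $\lambda_1$ and is independent of $G_i$. In that case $C\le B_i+\mathcal E$. The Cauchy–Schwarz inequality gives
$$\mathbb E^\pi[W;\Gamma^c]\le R(\delta):=e^{-\lambda_1T}+\big(\mathbb Ee^{2\delta\mathcal E}\big)^{1/2}\sum_{i\ge2}e^{\delta B_i}\sqrt{\lambda_1/\lambda_i}<\infty.$$
Finally, $\mathbb P(\Gamma^c)\le R(1)\le\varepsilon/2+\sqrt2\,\varepsilon/4\le\varepsilon$. This proves (b) and (c). □

**Theorem 5.1** *For every $T>0$, each of the following occurs in some CTMDP with denumerable states, finite action sets and a fixed initial state.*

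(a) *There are two actions, and Assumption 3.1 holds. For every $\delta>0$, all Markov policies have $J=\infty$, while a deterministic one-bit policy has $J<\infty$.*

(b) *Assumption 3.1 holds, $\delta=1$, and for a prescribed $\varepsilon\in(0,1)$ all policies have $J\le1+\varepsilon$, all Markov policies have $J\ge1-\varepsilon$, and $J_*\le\varepsilon$.*

(c) *There are two actions, and $C^-<\infty$ almost surely under every policy. For every $\delta>0$, all finite-memory policies have $J=\infty$, while $J_*<\infty$.*

*Each of (a)–(c) also occurs in a denumerable infinite-horizon discrete-time model with finite action sets and a strictly positive value function.*

*Proof* Apply Lemma 5.1 to Examples 5.1, 5.2 and 5.3. Assertions (a) and (c) follow from Eq. 5.2. For Example 5.2, Eq. 5.2 gives
$$J\le(1+\varepsilon)^2+\varepsilon\le1+4\varepsilon\ \text{ for all policies},\qquad J_*\le(1+\varepsilon)\varepsilon+\varepsilon\le3\varepsilon.$$
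By Jensen's inequality, it also gives $J\ge(1+\varepsilon)^{-1}-\varepsilon\ge1-2\varepsilon$ for Markov policies. Replacing $\varepsilon$ by $\varepsilon/4$ proves (b).

In discrete time, choose $\varepsilon_i>0$ with $\sum_i\varepsilon_ie^{iB_i}\le\varepsilon$. Modify the staged model so that, after stage $i$, the process is put out with probability $\varepsilon_i$, independently of everything else. The value at stage $i$ is then at least $\varepsilon_ie^{-\delta M_i}>0$, and
$$(1-\varepsilon)J^d(\pi)\le J(\pi)\le J^d(\pi)+\sum_i\varepsilon_ie^{\delta B_i}.$$
The same conclusions follow. □

**Remark 5.1** (a) The lower bounds in Theorem 5.1 are preserved under mixtures of policies. They therefore also hold when the memory updates use private randomization.

(b) The states in which the process is out can be merged into one absorbing state without changing the criterion. The good policies in Theorem 5.1(a,c) are then non-explosive. So excluding explosive policies does not make Markov policies, or finite-memory policies, sufficient.
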